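\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\HH{{\mathcal{H}}}
\def\tF{{\widetilde{\mathcal{F}}}}
\def\tW{{\widetilde{W}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Existence of Adversarial Parameters\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, a short proof is given for a theorem of Yu, Wang, and Gao: under certain conditions, the weights of a sufficiently deep ReLU network can be changed slightly so that its accuracy stays the same while its robustness measure falls below any given bound.
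In the new proof, each neuron tosses a coin to decide whether a fixed vector, orthogonal to the inputs of its layer, is added to or subtracted from its weights.
The outputs on the samples do not move, and a single use of Bessel's inequality shows that the gradient grows.
No perturbation has to be optimized and no neuron has to be selected.
The resulting bound is also stronger: for a distribution of samples, the contribution of each hidden layer is multiplied by the width of the network.

\vskip10pt\noindent
{\bf Keyword}.
Adversarial parameters, robustness measure, random signs, Bessel's inequality.
\end{abstract}

\section{Introduction}

A trained deep neural network (DNN) can be attacked through its input~\cite{S2013} or through its parameters~\cite{Liu,stealth}.
Yu, Wang, and Gao~\cite{YWG} connected the two threats by introducing {\em adversarial parameters}.
These are parameters close to the trained ones, for which the network is as accurate as before but far more sensitive to changes of its input.

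The main theorem of \cite{YWG} says that adversarial parameters exist for sufficiently deep networks.
It has a version for one sample \cite[Theorem 4.3]{YWG} and a version for a distribution of samples \cite[Theorem 4.4]{YWG}.
In this paper, both are obtained by substituting their hypotheses into one inequality, whose proof takes a few lines.

\subsection{Contributions}

The proof in \cite[Section 6.2]{YWG} considers all perturbations which vanish on the inputs of their layers, and looks for one that makes the gradient large. It has two stages.
First, two lemmas on maxima of matrix products split the problem into one extremal problem per layer. They are proved by giving a sign to the maximizer for each layer and expanding the product.
Second, the extremal problems for the first, the middle, and the last layers are estimated separately, once for each theorem.
This stage is the larger part of the work. It restricts the perturbation of a hidden layer to a single row, and for a distribution it needs a pigeonhole argument under a conditional probability to find a neuron which is active often enough.

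We keep two ideas of \cite{YWG}: perturbations which vanish on the samples, and averaging over signs.
The new point is to give an independent sign to every {\em neuron}, so that the averaging itself constructs the attack.
The correlation between the gradient and each sign can be written down exactly, and Bessel's inequality adds up the squares of these correlations (Lemma~\ref{lem}).
The two lemmas on maxima, the expansion of the product, the six extremal estimates, and the pigeonhole argument are then all unnecessary.

Since every active neuron now contributes, the bounds improve.
The terms coming from the hidden layers are multiplied by the least number of active neurons in a layer for one sample (Theorem~\ref{th-1}), and by the width for a distribution (Theorem~\ref{th-2}).
The depth needed for a given loss of robustness drops accordingly (Corollaries~\ref{cor-1} and~\ref{cor-2}).

Three conditions are printed in \cite{YWG} in a form different from the one used in its proofs.
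We take them in the form used in the proofs, and show that each printed form would make the theorem false (Remark~\ref{rem-read}).

\subsection{Related work}

{\bf Parameter perturbation attacks.}
Fault injection attacks~\cite{Liu} and stealth attacks~\cite{stealth} modify a network in order to change its answers on chosen inputs.
In \cite{ET}, the least weight perturbation producing a prescribed change of the output was studied.
The attack of \cite{YWG} instead keeps the answers and lowers the robustness.
Theorem numbers and comparisons in this paper refer to the arXiv version \cite{YWG}.
Of the conference version \cite{YWG2} we have seen only the abstract, which reports existence results for the $L_\infty$ and $L_0$ norms.
We know of no other proof of the two theorems treated here.

{\bf Weights orthogonal to the data.}
In \cite{TG,TAG}, classifiers were made vulnerable at little cost in accuracy by tilting them along directions in which the data hardly vary.
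In \cite{NSCL}, updates in the null space of the inputs of each layer were used to preserve outputs in continual learning.
In \cite{MYV}, it was shown for two-layer networks that the random initial weights orthogonal to the data survive training and give a squared gradient proportional to the number of active neurons.
The gain in our bounds comes from the same effect.

{\bf Random signs.}
Bounding the mean square of a function of random signs from below by its Fourier coefficients of degree at most one is standard; see \cite[Chapter 1]{OD}.

\section{Adversarial parameters}
\label{sec-def}

We use the model and the robustness measures of \cite[Section 4.2]{YWG}.
Write $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$.
For a vector $y$, let $\|y\|_{-\infty}=\min_i|y_i|$, and let $\|y\|_0$ be the number of its nonzero entries.
The $i$-th row of a matrix $M$ is $M^{(i)}$, its transpose is $M^\top$, and $e_i$ is the $i$-th unit column vector.

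The network $\F:[0,1]^n\to\R^m$ with parameters $\Theta=\{W_l\}_{l=1}^{L+1}$ is given by
\begin{equation}
\label{eq-dnn}
\F^0(x)=x,\qquad
\F^l(x)=\Relu(W_l\F^{l-1}(x))\quad(l\in[L]),\qquad
\F(x)=W_{L+1}\F^L(x),
\end{equation}
where $W_1,\ldots,W_L\in\R^{n\times n}$ and $W_{L+1}\in\R^{m\times n}$.
Its $i$-th output is $\F_i$.
For $\gamma>0$, the set $\HH_\gamma(\Theta)$ consists of the networks obtained from $\F$ by changing each weight by less than $\gamma$.

At a point $x$, put $J_l=\diag(\sign(\F^l(x)))$ for $l\in[L]$, put $J_{L+1}=I_m$, and let
$$
B_l=(J_lW_l)\cdots(J_1W_1),\qquad
T_l=(J_{L+1}W_{L+1})\cdots(J_{l+1}W_{l+1}),
$$
with $B_0=I_n$ and $T_{L+1}=I_m$.
Thus $B_l$ is the Jacobian of $\F^l$ with respect to $x$, $T_l$ is the Jacobian of $\F$ with respect to $\F^l$, and $\nabla\F(x)=B_{L+1}$.
As in the proofs of \cite{YWG}, these formulas fix the convention $\Relu'(0)=0$.

Let the samples follow a distribution $D_x$ on a set $S$, and let $l_x\in[m]$ be the label of $x$.
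The robustness measures at a sample and over $D_x$ are
\begin{align}
R(\F,x)&=\min_{j\ne l_x}\frac{(\F_{l_x}(x)-\F_j(x))_+^2}{\|\nabla\F_{l_x}(x)-\nabla\F_j(x)\|_2^2},
\label{eq-r1}\\
R(\F,D_x)&=\frac{\E_{x}\min_{j\ne l_x}(\F_{l_x}(x)-\F_j(x))_+^2}{\E_{x}\max_{j\ne l_x}\|\nabla\F_{l_x}(x)-\nabla\F_j(x)\|_2^2}.
\label{eq-r2}
\end{align}
Since $\F(x)=\nabla\F(x)\,x$, a denominator can vanish only together with its numerator, and the quotient is then read as $0$.

A network $\tF$ which agrees with $\F$ on the samples has the same accuracy and the same numerators in \eqref{eq-r1} and \eqref{eq-r2}.
If also $R(\tF,\cdot)\le\rho R(\F,\cdot)$, its {\em adversarial rate} in the sense of \cite{YWG} is at least $1-\rho$.

\section{Existence of adversarial parameters}
\label{sec-t}

This section contains the statements, and section~\ref{sec-p} contains the proofs. We begin with one sample.

\begin{theorem}
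\label{th-1}
Let a network $\F$ of the form \eqref{eq-dnn} classify $x_0$ correctly.
Let $A,b,c>0$ and $r\in[0,\pi/2]$.
For each $l\in[L]$, let $y_l$ be a column of $B_l$, and suppose that the following hold at $x_0$.
\begin{description}
\item[$C_1$.] $\|\nabla\F_i(x_0)\|_2<\sqrt A$ for $i\in[m]$.
\item[$C_2$.] $\|y_l\|_2>b$ for $l\in[L]$.
\item[$C_3$.] $\|T_l^{(i)}-T_l^{(j)}\|_{-\infty}>c$ for $i\ne j$ and $l\in[L]$.
\item[$C_4$.] The angle between $y_l$ and $\F^l(x_0)\neq0$ lies in $(r,\pi-r)$ for $l\in[L]$.
\end{description}
Put $s=b\sin r$, $k=\min_{l\in[L]}\|\F^l(x_0)\|_0\ge1$, and
$$K=kc^2\bigl(1+(L-1)s^2\bigr)+4s^2.$$
Then for every $\gamma>0$, some $\tF\in\HH_\gamma(\Theta)$ satisfies $\tF(x_0)=\F(x_0)$ and
$$R(\tF,x_0)\le\frac{4A}{4A+\gamma^2K}\,R(\F,x_0).$$
\end{theorem}

Replacing $k$ by $1$ gives the bound of \cite[Theorem 4.3]{YWG}.
Keeping only the term of $K$ with the factor $L-1$ gives the next statement, which contains \cite[Corollaries 4.3 and 4.4]{YWG}.

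\begin{cor}
\label{cor-1}
Let $r>0$ and $\rho\in(0,1)$. If
$L\ge1+\frac{4A(1/\rho-1)}{k(\gamma cb\sin r)^2}$,
then $R(\tF,x_0)\le\rho R(\F,x_0)$.
A prescribed bound $0<\tau<R(\F,x_0)$ is reached by taking $\rho=\tau/R(\F,x_0)$.
\end{cor}

We turn to a distribution of samples.

\begin{theorem}
\label{th-2}
Let $\F$ be a network of the form \eqref{eq-dnn}.
Suppose that the following hold with positive constants $A$ and $c_l,d_l,\alpha_l,\beta_l,\gamma_l$, $l\in[L]$.
\begin{description}
\item[$C_1$.] $\|\nabla\F_i(x)\|_2<\sqrt A$ for $x\in S$ and $i\in[m]$.
\item[$C_2$.] $P_{x\sim D_x}\bigl(\|T_l^{(l_x)}-T_l^{(j)}\|_{-\infty}>c_l\text{ for all }j\ne l_x\bigr)>\alpha_l$ for $l\in[L]$.
\item[$C_3$.] $P_{x\sim D_x}\bigl(\|vB_l\|_\infty\ge d_l\|v\|_\infty\bigr)>\beta_l$ for each $v\in\R^{1\times n}$ and $l\in[L]$.
\item[$C_4$.] $\F^l(S)$ lies in a proper linear subspace of $\R^n$ for $0\le l\le L$, and $\|\F^l(x)\|_0>\gamma_ln$ for $x\in S$ and $l\in[L]$.
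\end{description}
Put $d_0=\beta_0=1$ and
$$K=n\sum_{l=1}^L(c_ld_{l-1})^2\gamma_l(\alpha_l+\beta_{l-1}-1)_++2\beta_Ld_L^2.$$
Then for every $\gamma>0$, some $\tF\in\HH_\gamma(\Theta)$ agrees with $\F$ on $S$ and satisfies
$$R(\tF,D_x)\le\frac{4A}{4A+\gamma^2K}\,R(\F,D_x).$$
\end{theorem}

The bound of \cite[Theorem 4.4]{YWG} has the same form, with $K$ replaced by the smaller number
$$K_0=\sum_{l=1}^L(c_ld_{l-1})^2\gamma_l(\alpha_l+\beta_{l-1}-1)+\beta_Ld_L^2,$$
where $4A+\gamma^2K_0$ is tacitly positive.
Keeping only the terms of $K$ with $2\le l\le L$ gives the depth bounds of \cite[Corollary 4.5]{YWG}, improved by the factor $n$.

\begin{cor}
\label{cor-2}
Suppose that $c_l,d_l,\alpha_l,\beta_l,\gamma_l$ are bounded below for $l\in[L]$ by positive numbers $c,d,\alpha,\beta,\gamma_{\rm low}$ with $\alpha+\beta>1$. If $\rho\in(0,1)$ and
$$L\ge1+\frac{4A(1/\rho-1)}{n(\gamma cd)^2\gamma_{\rm low}(\alpha+\beta-1)},$$
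then $R(\tF,D_x)\le\rho R(\F,D_x)$.
A prescribed bound $0<\tau<R(\F,D_x)$ is reached by taking $\rho=\tau/R(\F,D_x)$.
\end{cor}

\begin{remark}
\label{rem-read}
The conditions above are those used in \cite[Section 6.2]{YWG}.
Apart from slips of notation, the statements printed in \cite{YWG} differ from them in three places.
\begin{description}
\item[(a)] Theorem 4.3 states the lower bound $b$ for the rows of $B_l$. Its proof applies this bound to the column $y_l$.
\item[(b)] Theorem 4.4 states the subspace condition for $l\in[L]$. Its proof also uses it for $l=0$.
\item[(c)] Theorem 4.4 has $\|\F^l(x)\|_0>\gamma_l/n$. Its proof uses $\gamma_l$ as a lower bound for the fraction of active neurons.
\end{description}
Section~\ref{sec-p2} gives a counterexample to each printed form.
As for (b), if $S$ spans $\R^n$, our proof with $v_0=0$ still gives Theorem~\ref{th-2} without the term $l=1$ of $K$, and hence all of Corollary~\ref{cor-2}.
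\end{remark}

\section{Proofs for the results in section \ref{sec-t}}
\label{sec-p}

\subsection{Proofs of Theorems \ref{th-1} and \ref{th-2}}
\label{sec-p1}

Both theorems rest on the following lemma, in which $m=1$ is allowed.

\begin{lemma}
\label{lem}
Let $v_0,\ldots,v_L\in\R^{1\times n}$ satisfy $v_l\F^l(x)=0$ at a point $x$.
Let $u_1,\ldots,u_L\in\{\pm1\}^n$ and $u_{L+1}\in\{\pm1\}^m$ be columns whose entries $u_{l,i}$ are independent uniform signs, and let $\tF$ have the weights
$$\tW_l=W_l+u_lv_{l-1},\qquad l\in[L+1].$$
Then $\tF(x)=\F(x)$ for all choices of the signs, and for every $z\in\R^{1\times m}$,
\begin{equation}
\label{eq-key}
\E_u\|z\nabla\tF(x)\|_2^2\ \ge\ \|z\nabla\F(x)\|_2^2+\Delta,
\qquad
\Delta=\sum_{l=1}^{L+1}\|zT_lJ_l\|_2^2\,\|v_{l-1}B_{l-1}\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\tW_l\F^{l-1}(x)=W_l\F^{l-1}(x)$.
By induction on $l$, the two networks have the same output in every layer at $x$, and therefore the same matrices $J_l$. So
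$$g:=z\nabla\tF(x)=z(J_{L+1}\tW_{L+1})\cdots(J_1\tW_1).$$
The factors are independent, with $\E_u\tW_l=W_l$ and $\E_u[u_{l,i}\tW_l]=e_iv_{l-1}$. Hence
$$\E_u g=z\nabla\F(x),\qquad \E_u[u_{l,i}\,g]=(zT_lJ_l)_i\;v_{l-1}B_{l-1}.$$
The constant $1$ and the signs $u_{l,i}$ are orthonormal random variables.
Bessel's inequality, applied to each coordinate of $g$, gives
$\E_u\|g\|_2^2\ge\|\E_u g\|_2^2+\sum_{l,i}\|\E_u[u_{l,i}\,g]\|_2^2$, which is \eqref{eq-key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
Let $j$ attain the minimum in \eqref{eq-r1} at $x_0$.
Regard $f=\F_{l_{x_0}}-\F_j$ as a network with the same hidden layers and one output.
For $l\in[L]$, let $p_l$ be the unit row vector along the component of $y_l$ orthogonal to $\F^l(x_0)$.
Conditions $C_2$ and $C_4$ give $\|p_lB_l\|_2\ge p_ly_l>s$.
As $C_4$ forces $n\ge2$, there is also a unit row vector $p_0$ with $p_0x_0=0$.

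Apply Lemma~\ref{lem} to $f$ with $z=1$, $v_l=\gamma p_l$ for $l<L$, and $v_L=2\gamma p_L$.
The first factor in the $l$-th term of $\Delta$ exceeds $kc^2$ for $l\in[L]$ by $C_3$, and equals $1$ for $l=L+1$.
Thus $\Delta>\gamma^2K$.
Multiply all $v_l$ by a number slightly less than $1$, so that this inequality survives.
By \eqref{eq-key}, some choice of signs gives
$\|\nabla\widetilde f(x_0)\|_2^2\ge G+\gamma^2K$, where $G=\|\nabla f(x_0)\|_2^2\le4A$ by $C_1$.

Let $\tF$ have the hidden layers of $\widetilde f$. For its last layer, add $u_{L+1}v_L/2$ to row $l_{x_0}$ of $W_{L+1}$ and subtract it from row $j$.
Then $\tF\in\HH_\gamma(\Theta)$, $\tF(x_0)=\F(x_0)$, and $\tF_{l_{x_0}}-\tF_j=\widetilde f$. Therefore
\[
R(\tF,x_0)\le\frac{G}{G+\gamma^2K}\,R(\F,x_0)\le\frac{4A}{4A+\gamma^2K}\,R(\F,x_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
By $C_4$, for $0\le l\le L$ there is a row vector $v_l$ which vanishes on $\F^l(S)$ and has $\|v_l\|_\infty=\gamma$.
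At each $x\in S$, apply Lemma~\ref{lem} with $z=(e_{l_x}-e_j)^\top$, where $j$ is the first index attaining the maximum in \eqref{eq-r2} for $\F$ at $x$.

For $l\in[L]$, conditions $C_2$ and $C_4$ give $\|zT_lJ_l\|_2^2\ge n\gamma_lc_l^2$ with probability at least $\alpha_l$.
Condition $C_3$, or $B_0=I_n$ if $l=1$, gives $\|v_{l-1}B_{l-1}\|_2\ge\gamma d_{l-1}$ with probability at least $\beta_{l-1}$.
The two bounds hold together with probability at least $(\alpha_l+\beta_{l-1}-1)_+$.
The last term of $\Delta$ is $2\|v_LB_L\|_2^2$, whose mean exceeds $2\beta_L(\gamma d_L)^2$ by $C_3$.
Thus $\E_x\Delta>\gamma^2K$.
Multiply all $v_l$ by a number slightly less than $1$, so that this inequality survives and $\tF\in\HH_\gamma(\Theta)$.

Let $G$ and $\widetilde G$ be the denominators in \eqref{eq-r2} for $\F$ and $\tF$.
Then $G=\E_x\|z\nabla\F(x)\|_2^2\le4A$ by $C_1$, and $\widetilde G\ge\E_x\|z\nabla\tF(x)\|_2^2$.
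Integrating \eqref{eq-key} over $x$ shows that $\widetilde G\ge G+\gamma^2K$ for some choice of signs.
Since $\tF=\F$ on $S$, the numerators agree, and
\[
R(\tF,D_x)\le\frac{G}{G+\gamma^2K}\,R(\F,D_x)\le\frac{4A}{4A+\gamma^2K}\,R(\F,D_x).\qedhere
\]
\end{proof}

\subsection{Examples for Remark \ref{rem-read}}
\label{sec-p2}

These examples play no part in the proofs above. They show only that the three printed conditions cannot be taken literally.
In all of them $m=2$, the rows of $W_{L+1}$ are a vector $w$ and $0$, and the labels are those assigned by $\F$.
We write $\one$ for the column of ones.

{\bf (a) Rows in place of the column.}
Take $n=2$, $x_0=e_1$, $w=(1,1)$, and
$$W_1=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
W_2=\cdots=W_L=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Then $\F^l(x_0)=\one$, the columns of $B_l$ are $\one$ and $3^{1-l}(1,-1)^\top$, and $R(\F,x_0)=1$.
The printed conditions hold for every $L$ with $A=5$, $b=1$, $c=1/2$, $r=\pi/4$, so the printed bound tends to $0$ as $L\to\infty$.
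Now let $\tF\in\HH_{1/4}(\Theta)$, and let $p,q$ be the columns of $\tW_1$. Then $|q_i|<2p_i$, and the matrices $\tW_2,\ldots,\tW_L$ and the difference of the two output rows are positive.
So $\tF_1-\tF_2$ has value $ap$ and gradient $(ap,aq)$ at $x_0$, for a positive row vector $a$.
Hence $R(\tF,x_0)\ge1/5$ for every $L$.

{\bf (b) No subspace condition on the inputs.}
Take $L=1$, $n=4$, $w=(1,-1,1,1)$, and let $W_1$ have the rows $(2,2,1,1)$, $(1,1,2,2)$, $(1,-4,0,0)$, $(1,0,-4,0)$.
Give mass $\delta$ to $e_1$ and mass $(1-\delta)/4$ to each point $x_i=(\one+e_i)/2$.
At $e_1$ the matrix $B_1=W_1$ is invertible, which gives $C_3$ with some $d_1,\beta_1>0$.
At each $x_i$ exactly the first two neurons are active, so $\F^1(S)$ spans at most three dimensions.
The other conditions hold with $A=45$, $c_1=\alpha_1=1/2$, $\gamma_1=1/4$, so $K_0\ge1/32$ for every $\delta$.

Fix a small $\gamma$. For $\tF\in\HH_\gamma(\Theta)$, the function $\tF_1-\tF_2$ has one gradient $g$ at all the $x_i$, close to the unperturbed gradient $(1,1,-1,-1)$, and
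$$\frac14\sum_{i=1}^4(gx_i)^2=\frac{\|g\|_2^2+6(g\one)^2}{16}.$$
Thus $R(\F,D_x)=1/16+O(\delta)$, while $R(\tF,D_x)\ge1/16-O(\delta)$ uniformly over those $\tF$ which keep the accuracy $1$.
The printed bound fails for small $\delta$.

{\bf (c) The threshold $\gamma_l/n$.}
Take $L=1$, a large odd $n$, and $w=(1,-1,1,\ldots,-1,1)$.
Let $M$ have first row $\one^\top$ and all other rows $(1,-1,-1,\ldots,-1)$, and choose $\varepsilon\in(0,1/4)$ so that $W_1=M+\varepsilon I_n$ is invertible.
Give mass $\delta$ to $e_1$ and spread the rest evenly over $e_2,\ldots,e_{n-1}$.
Both $S$ and $\F^1(S)$ lie in proper subspaces, $C_3$ holds as in (b), and $\nabla\F_1(e_1)=\one^\top+\varepsilon w$.
The printed conditions hold with $A=2n$, $c_1=\alpha_1=1/2$, $\gamma_1=n/2$, so $K_0/A\ge1/32$ for all $n$ and $\delta$.

For $\tF\in\HH_{1/4}(\Theta)$, only the first neuron is active at $e_2,\ldots,e_{n-1}$, and its weight vector $p$ lies in $[3/4,3/2]^n$.
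Uniformly in $\tF$,
$$\lim_{\delta\to0}R(\tF,D_x)=\frac{p_2^2+\cdots+p_{n-1}^2}{(n-2)\|p\|_2^2}=\frac{1-O(1/n)}{n-2}.$$
This applies to $\F$ as well, so the printed bound fails for large $n$ and small $\delta$.

\section{Conclusion}

The existence of adversarial parameters for deep networks follows from one random rank-one perturbation per layer and Bessel's inequality.
The proof also explains the role of depth: each active neuron adds its own term to the lower bound for the squared gradient, and depth is one way of having many active neurons.
Like the two theorems of \cite{YWG} which they strengthen, our results concern the gradient-based measures \eqref{eq-r1} and \eqref{eq-r2}.
The separate results of \cite{YWG} on adversarial samples for networks with one hidden layer are not treated here.

\end{document}
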